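# Non-Convex Compressive Sensing with Fourier and Hadamard Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica predictions for least-square reconstruction are derived for Haar distributed sampling matrices, whereas fast systems use subsampled Fourier or Hadamard transforms. We study whether the global minimizer of a non-convex scheme distinguishes between the two. The transform length is a power of two, frequencies are sampled independently, and the noise is Gaussian. For every i.i.d. sub-Gaussian source, every compression rate above one, and all but countably many noise variances, we prove that an explicit, generally non-convex penalty asymptotically attains the minimum mean square error. Its distortion is the one given by the replica symmetric ansatz for Haar projectors. The main tool is a comparison inequality, valid for every sampling matrix, which replaces a non-convex penalty of at least quadratic growth by a convex one. Such universality is not automatic. For symmetric ternary sources with more than two thirds nonzero entries, and a range of rates and tuning factors, zero-norm reconstruction is stable with Haar projectors but has an error floor with Fourier and Hadamard matrices.

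## I. Introduction

A source $\boldsymbol x\in\mathbb R^n$ is observed through
$$\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol z,\qquad \boldsymbol z\sim\mathcal N(\boldsymbol 0,\lambda_0\mathbf I_k),\tag{1}$$
and is estimated by
$$\hat{\boldsymbol x}\in\arg\min_{\boldsymbol v\in\mathbb R^n}\Big[\frac1{2\lambda}\|\boldsymbol y-\mathbf A\boldsymbol v\|^2+u(\boldsymbol v)\Big],\qquad u(\boldsymbol v)=\sum_i u(v_i).\tag{2}$$
Bereyhi, Müller and Schulz-Baldes [1] used the replica method to predict the distortion of (2) for general, possibly non-convex, penalties. Their formulas depend on $\mathbf A$ only through its spectrum, and one of their two examples is the random projector. The derivation assumes Haar distributed eigenvectors. A subsampled Fourier or Hadamard matrix has the same spectrum, but contains only $O(n)$ random bits. We ask whether such predictions survive for these matrices, and how well (2) can perform with them.

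### Replica Predictions and Structured Matrices

For strongly convex penalties, Dudeja, Sen and Lu [2] proved that the error is the same throughout a large class of matrices with a given spectrum and random column signs. Their argument approximates the minimizer by a first-order method, which cannot in general locate a non-convex global minimizer. For non-convex penalties and rotationally invariant matrices, Liu, Adhikari and Pandit [3] analyze a message passing algorithm whose fixed points are stationary points. There is also a known obstruction: a spin glass with Fourier-type couplings can have arithmetic ground states that its Haar counterpart lacks [4].

Non-convexity matters, because convex penalties generally cannot reach the minimum mean square error (MMSE) [5], [6]. Gribonval [7] showed that the MMSE denoiser solves a penalized least-square problem, and we use his penalty. Advani and Ganguli [8] proposed such penalties for high-dimensional regression by matching message passing fixed points. That argument does not control the global minimizer in the non-convex case.

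### Contributions and Organization

Under the assumptions of Section II, we prove the following.

- Except at countably many noise variances, the global minimizer of (2) with a suitable penalty attains the MMSE, and the replica symmetric (RS) prediction for Haar projectors is exact (Proposition 1). The RS equations may have several solutions, so the regime in which message passing is suboptimal is included.
- For every sampling matrix, an integral controlling the ground-state energy of a non-convex scheme is dominated by that of a convex scheme (Proposition 2). This is the main new tool.
- For certain dense ternary sources, the zero-norm scheme is not universal (Proposition 5).

We make no claim about computing the minimizer efficiently. Universality of the zero-norm scheme for the sparse Gaussian source of [1] remains open. Section III explains the approach, Section IV states the main result and proves its ingredients, and Section V treats the two reconstruction schemes.

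### Notation

We write $z$ and $\boldsymbol g$ for a standard Gaussian scalar and vector, $\mathrm h$ for differential entropy, and $F^*$ for the convex conjugate of $F$. Relative entropy is $\mathrm{KL}$, and
$$\mathrm{kl}(\delta\|\eta)=\delta\log\frac\delta\eta+(1-\delta)\log\frac{1-\delta}{1-\eta}.$$
The channel $\sqrt\gamma\,x+z$ has mutual information $I_0(\gamma)$ and error $\mathrm{mmse}(\gamma)$. We use the relation $I_0'=\mathrm{mmse}/2$ and its vector form [9]. A penalty $u:\mathbb R\to(-\infty,\infty]$ is *coercive* if it is finite somewhere and $u(v)\ge cv^2-C$ for some $c>0$.

## II. Problem Formulation

We assume the following.

(a) The entries of $\boldsymbol x$ are i.i.d. with a non-degenerate law $\mathrm p_x$, and $\mathsf E e^{ax^2/2}<\infty$ for some $a>0$. After subtracting the mean, $\mathsf Ex=0$.

(b) The length is $n=2^m$, and the entries are indexed by the group $\mathbb Z_2^m$ (Hadamard) or $\mathbb Z_n$ (Fourier). A *frequency* $\omega$ is a character together with its conjugate. Its real and imaginary parts span a space of dimension $n_\omega\in\{1,2\}$, with orthonormal basis $\boldsymbol\Theta_\omega$ and projector $\mathbf P_\omega$.

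(c) The compression rate is $\mathsf r>1$. Each frequency belongs to the set $\Omega$ independently with probability $\delta=1/\mathsf r$. The matrix $\mathbf A$ consists of the rows $\sqrt{\mathsf r}\,\boldsymbol\Theta_\omega^{\mathsf T}$, $\omega\in\Omega$.

(d) The noise variance $\lambda_0$ is positive, and $\boldsymbol x,\Omega,\boldsymbol z$ are independent.

Thus $\mathbf A^{\mathsf T}\mathbf A/\lambda_0=\rho\mathbf P_\Omega$, where $\rho=\mathsf r/\lambda_0$ and $\mathbf P_\Omega=\sum_{\omega\in\Omega}\mathbf P_\omega$. Ties in (2) are broken by any measurable function of $(\boldsymbol y,\mathbf A)$.

The entries of $\boldsymbol\Theta_\omega$ have modulus at most $\sqrt{2/n}$. The frequency spaces are inequivalent irreducible real representations of the group, which gives the following fact.

**(S)** A symmetric matrix commuting with all translations is a linear combination of the $\mathbf P_\omega$.

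## III. Statistical Mechanical Approach

For a $k\times n$ matrix $\mathbf B$, consider the Hamiltonian
$$\mathcal E(\boldsymbol v|\boldsymbol y,\mathbf B)=\tfrac12\|\boldsymbol y-\mathbf B\boldsymbol v\|^2+u(\boldsymbol v).$$
We integrate the Boltzmann weight of its ground state over all observations. With $\mathbf M=\mathbf B^{\mathsf T}\mathbf B$, let
$$\mathcal W(\mathbf M;u)=\int e^{-\inf_{\boldsymbol v}\mathcal E(\boldsymbol v|\boldsymbol y,\mathbf B)}\frac{\mathrm d\boldsymbol y}{(2\pi)^{k/2}}
=\mathsf E\exp\sup_{\boldsymbol v}\Big[\boldsymbol g^{\mathsf T}\mathbf B\boldsymbol v-\tfrac12\boldsymbol v^{\mathsf T}\mathbf M\boldsymbol v-u(\boldsymbol v)\Big].\tag{3}$$
This is a weighted Wills functional, or Shtarkov integral [10], [11]. It depends on $\mathbf B$ only through $\mathbf M$, and translating the argument of $u$ leaves it unchanged. For $n=1$ we write $\mathcal W_\gamma(u)=\mathcal W(\gamma;u)$.

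For a random observation $\boldsymbol y$, the Gibbs variational inequality gives
$$\mathsf E\inf_{\boldsymbol v}\mathcal E(\boldsymbol v|\boldsymbol y,\mathbf B)\ge \mathrm h(\boldsymbol y)-\frac k2\log2\pi-\log\mathcal W(\mathbf M;u).\tag{4}$$
We bound $\mathcal W$ and determine $\mathrm h(\boldsymbol y)$. For the penalty defined next, the posterior mean attains (4) up to $o(n)$. Perturbing (4) then identifies the global minimizer.

## IV. Main Results

**Definition.** The *potential* is
$$\Phi(\eta)=I_0(\eta\rho)+\tfrac12\mathrm{kl}(\delta\|\eta),\qquad0<\eta<1.$$
For a minimizer $\eta$, put $\gamma=\eta\rho$, $q=\mathrm{mmse}(\gamma)$, and
$$\Lambda(h)=\log\mathsf E\,e^{hx-\gamma x^2/2},\qquad u_\star(v)=\Lambda^*(v)-\frac\gamma2v^2.\tag{5}$$

The penalty $u_\star$ is convex only when $x+z/\sqrt\gamma$ has a log-concave density. Stationarity of $\Phi$ reads
$$\rho q=\frac{\delta-\eta}{\eta(1-\eta)}.\tag{6}$$

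**Proposition 1 (Optimality and Universality).** *Assume (a)–(d), and suppose that $\Phi$ has a unique global minimizer. For fixed $\mathrm p_x$ and $\mathsf r$, this excludes at most countably many $\lambda_0$. Let $\hat{\boldsymbol x}$ solve (2) with $u=u_\star$ and $\lambda=\lambda_0$. Then*
$$\frac1n\mathsf E\big\|\hat{\boldsymbol x}-\mathsf E[\boldsymbol x|\boldsymbol y,\mathbf A]\big\|^2\to0,\qquad \frac1n\mathsf E\|\hat{\boldsymbol x}-\boldsymbol x\|^2\to q.$$
*For every continuous distortion function $\mathsf d$ of at most quadratic growth,*
$$\frac1n\sum_i\mathsf E\,\mathsf d(x_i;\hat x_i)\to\mathsf E\,\mathsf d\big(x;\Lambda'(\gamma x+\sqrt\gamma z)\big).\tag{7}$$

Equation (6) says that $\gamma=\mathrm R(-q/\lambda_0)/\lambda_0$, where $\mathrm R$ is the R-transform of the projector ensemble. Hence (7) is the RS ansatz of [1], whose parameters here take the values $\chi=q$ and $\xi=f^2=1/\gamma$. The proof, in Section V-A, uses the next three propositions.

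### A. Convex Comparison

**Proposition 2.** *Let $u$ be coercive and $\gamma,\varepsilon>0$. There is a smooth convex penalty $w$, with $w''$ bounded above and away from zero and $w'''$ bounded, such that*
$$\mathcal W_\gamma(w)\le(1+\varepsilon)\mathcal W_\gamma(u)\qquad\text{and}\qquad\mathcal W(\mathbf M;u)\le\mathcal W(\mathbf M;w)$$
*for every positive semidefinite matrix $\mathbf M$ of every size.*

We replace $e^{-u}$ by a log-concave function with nearly the same score distribution. Its construction is the one-dimensional case of the moment measure problem [12]. The comparison in Step 3 follows Lehmann's idea for ordering location experiments [13].

**Proof.** *Step 1: smoothing.* For convex $\Psi$, let $\Psi_\epsilon(h)=\mathsf E\Psi(h+\epsilon z)+\epsilon h^2/2$, which decreases to $\Psi$ as $\epsilon\downarrow0$. Take $\Psi=(u+\gamma v^2/2)^*$. Then $\mathcal W_\gamma(u)=\mathsf Ee^{\Psi(\sqrt\gamma z)}$, and $\Psi(h)\le h^2/(2\gamma')+C$ for some $\gamma'>\gamma$.

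Replace $u$ by $\Psi_\epsilon^*-\gamma v^2/2\le u$. This increases every $\mathcal W(\mathbf M;u)$. By dominated convergence, it changes $\mathcal W_\gamma(u)$ arbitrarily little. We may therefore assume that $u$ is smooth and coercive, with $-\gamma<u''\le C$.

*Step 2: the convex penalty.* Write $e^{-u}=Zp$ with $p$ a probability density, and let $X\sim p$. Let $\varphi_\gamma$ be the $\mathcal N(0,\gamma)$ density. Substituting $y=\sqrt\gamma v+u'(v)/\sqrt\gamma$ in (3), and integrating the term with $u''$ by parts, gives
$$\mathcal W_\gamma(u)=\int\varphi_\gamma(u')(\gamma+u'')e^{-u}\,\mathrm dv=Z\,\mathsf E\big(u'(X)+\sqrt\gamma z\big)_+.\tag{8}$$

Let $\pi$ be the density of the centered variable $T=u'(X)+\epsilon z$, and put $\alpha(t)=\mathsf E[T;T>t]$. Then
$$\alpha(t)=\mathsf E[u'(X);T>t]+\epsilon^2\pi(t)\ge\epsilon^2\pi(t),$$
because the first term is the covariance of two increasing functions of $u'(X)$. Define
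$$v(t)=\int_0^t\frac{\pi(s)}{\alpha(s)}\mathrm ds,\qquad\tilde p(v(t))=\alpha(t),$$
and set $\tilde p=0$ outside the range of $v$. Then $\tilde p$ is the density of $v(T)$. The penalty $\tilde u=-\log(Z\tilde p)$ satisfies $\tilde u'(v(t))=t$ and $\tilde u''\ge\epsilon^2$. Formula (8) applies to it, and shows that $\mathcal W_\gamma(\tilde u)\to\mathcal W_\gamma(u)$ as $\epsilon\downarrow0$.

*Step 3: comparison on a line.* We claim that every function $F\ge0$ satisfies
$$\int\sup_sF(s)p(y-s)\,\mathrm dy\le\int\sup_sF(s)\tilde p(y-s)\,\mathrm dy.\tag{9}$$
Let $P_s(E)=\Pr\{X+s\in E\}$ and $S(c)=\int_c^\infty\tilde p$. Among events of a given probability, an upper tail of $T$ maximizes the integral of $T$. Therefore
$$\frac{\mathrm d}{\mathrm ds}P_s(E)=\mathsf E[T;X+s\in E]\le\tilde p\big(S^{-1}(P_s(E))\big).\tag{10}$$
So $s+S^{-1}(P_s(E))$ is nondecreasing whenever $E$ and its complement have positive measure.

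By continuity of $p$ and monotone convergence, it suffices to prove (9) for $F$ supported on points $s_1<\dots<s_N$. Partition the line into sets $E_j$ on which $s_j$ attains the supremum on the left, and discard indices whose set is null. Put $U_j=E_j\cup\dots\cup E_N$. Set $c_1=-\infty$ and $c_{N+1}=\infty$, and define the other $c_j$ by $S(c_j-s_{j-1})=P_{s_{j-1}}(U_j)$. The monotonicity just proved gives $P_{s_j}(U_j)\le S(c_j-s_j)$. Hence
$$0<P_{s_j}(E_j)\le S(c_j-s_j)-S(c_{j+1}-s_j).$$
In particular $c_j<c_{j+1}$, so the right side is the integral of $\tilde p(\cdot-s_j)$ over $(c_j,c_{j+1})$. These intervals are disjoint. Multiplying by $F(s_j)$ and summing proves (9).

*Step 4: arbitrary matrices.* Let $\boldsymbol b_i$ be a column of $\mathbf B$. After optimizing over all entries except $v_i$, the integrand in (3) has the form $\sup_tF(\boldsymbol y-t\boldsymbol b_i)p(t)$. Applying (9) on each line parallel to $\boldsymbol b_i$ replaces $u(v_i)$ by $\tilde u(v_i)$ without decreasing the integral. If $\boldsymbol b_i=\boldsymbol0$, use $\sup p\le\sup\tilde p$, which follows from (10) for half-lines. Doing this for each $i$ gives $\mathcal W(\mathbf M;u)\le\mathcal W(\mathbf M;\tilde u)$.

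Finally, $\tilde u^*$ has a bounded second derivative. Thus $w=((\tilde u^*)_{\epsilon'})^*\le\tilde u$ has the stated regularity, and $\mathcal W_\gamma(w)\to\mathcal W_\gamma(\tilde u)$ as $\epsilon'\downarrow0$ by dominated convergence. ∎

### B. Ground-State Bound

**Proposition 3.** *Under (b) and (c), for every coercive $u$, every $\rho>0$ and every $\eta\in(0,1)$,*
$$\limsup_n\frac1n\mathsf E\log\mathcal W(\rho\mathbf P_\Omega;u)\le\log\mathcal W_{\eta\rho}(u)+\tfrac12\mathrm{kl}(\delta\|\eta).$$

**Proof.** It suffices to treat the penalty $w$ of Proposition 2. Let $\mathbf M$ be a combination of frequency projectors with coefficients in $[0,\rho]$, and fix $\omega$. We show that, for some $\chi=\chi(\mathbf M,\omega)\ge0$,
$$\log\frac{\mathcal W(\mathbf M+t\mathbf P_\omega;w)}{\mathcal W(\mathbf M;w)}=\frac{n_\omega}2\log(1+t\chi)+o(1),\tag{11}$$
uniformly in $\mathbf M$, $\omega$ and $t\in[0,\rho]$.

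Let $\phi(\boldsymbol h)=\max_{\boldsymbol v}[\boldsymbol h^{\mathsf T}\boldsymbol v-\frac12\boldsymbol v^{\mathsf T}\mathbf M\boldsymbol v-w(\boldsymbol v)]$. Its Hessian is $\mathbf G=(\mathbf M+\mathbf D)^{-1}$, where $\mathbf D=\mathrm{diag}\,w''(\nabla\phi)$. Take $\boldsymbol h=\mathbf M^{1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta$ has density proportional to $\exp[-\|\boldsymbol\zeta\|^2/2+\phi(\mathbf M^{1/2}\boldsymbol\zeta)]$. This law is invariant under the group. It is uniformly strongly log-concave, since $\mathbf I-\mathbf M^{1/2}\mathbf G\mathbf M^{1/2}\succeq c\mathbf I$. The logarithmic Sobolev inequality therefore gives, for smooth $F$ and $p\ge2$ [14],
$$\|F-\mathsf EF\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F\|\big\|_{L^p}.\tag{12}$$

Let $\boldsymbol e$ be a column of $\boldsymbol\Theta_\omega$. Put $c_1=\rho+\sup w''$ and $\mathbf T=\mathbf I-(\mathbf M+\mathbf D)/c_1$. The series $\mathbf G=c_1^{-1}\sum_{j\ge0}\mathbf T^j$ converges at a uniform geometric rate. By (S), $\mathsf E\mathbf T^j\boldsymbol e$ is a multiple of $\boldsymbol e$, so its entries are $O(n^{-1/2})$.

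The diagonal of $\mathbf D$ is a Lipschitz function of $\boldsymbol\zeta$ in Euclidean norm. By the product rule, each entry of $\mathbf T^j\boldsymbol e$ thus has gradient of norm at most $C\sum_{i<j}\|\mathbf T^i\boldsymbol e\|_\infty$. Induction using (12) with $p=\log n$ bounds the $L^p$ norm of $\|\mathbf T^j\boldsymbol e\|_\infty$ by $C_j(\log n)^{j/2}n^{-1/2}$. Consequently $\mathsf E\|\mathbf G\boldsymbol e\|_\infty^2\to0$.

Differentiating in $\boldsymbol h$ along $\boldsymbol b$ gives
$$\|\partial_{\boldsymbol b}\mathbf G\boldsymbol e\|=\|\mathbf G(\partial_{\boldsymbol b}\mathbf D)\mathbf G\boldsymbol e\|\le C\|\boldsymbol b\|\,\|\mathbf G\boldsymbol e\|_\infty.\tag{13}$$
By (12) and (13), $\mathbf Q(\boldsymbol h)=\boldsymbol\Theta_\omega^{\mathsf T}\mathbf G\boldsymbol\Theta_\omega$ concentrates around its mean, which is $\chi\mathbf I$ by (S). By (13) and Grönwall's inequality, $\mathbf Q(\boldsymbol h+\boldsymbol\Theta_\omega\boldsymbol s)-\chi\mathbf I\to\mathbf0$ in probability, uniformly for bounded $\boldsymbol s$.

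The ratio in (11) equals $\mathsf E\,\mathcal W(t\mathbf I_{n_\omega};\psi_{\boldsymbol h})$, where the penalty $\psi_{\boldsymbol h}$ on $\mathbb R^{n_\omega}$ has conjugate $\phi(\boldsymbol h+\boldsymbol\Theta_\omega\boldsymbol s)-\phi(\boldsymbol h)$. Translate its minimizer to the origin. Its minimum is zero, its Hessian is uniformly bounded above and away from zero, and its conjugate approaches $\chi\|\boldsymbol s\|^2/2$ locally uniformly. Dominated convergence proves (11).

Now replace the random eigenvalues of $\rho\mathbf P_\Omega$ by $\eta\rho$, one frequency at a time. Concavity of the logarithm gives
$$\delta\log(1+\rho\chi)\le\log(1+\eta\rho\chi)+\mathrm{kl}(\delta\|\eta).$$
By (11), each replacement lowers $\mathsf E\log\mathcal W$ by at most $n_\omega\mathrm{kl}(\delta\|\eta)/2+o(1)$. The final value is $n\log\mathcal W_{\eta\rho}(w)$. ∎

### C. Information Rate

The next formula is the replica prediction for projectors; see [15]. Its counterpart was proved for i.i.d. Gaussian matrices in [16], [17], and for rotationally invariant matrices under a high-temperature condition in [18]. We need it for our matrices and include a proof. The use of symmetry and influences is borrowed from [19], and Step 4 resembles the convex selection argument of [20].

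**Proposition 4.** *Assume (a)–(d). Let the set $\mathcal S$ contain each index independently with probability $\theta\in[0,1)$. Then*
$$\frac1nI(\boldsymbol x;\boldsymbol y|\mathbf A,\mathcal S,\boldsymbol x_{\mathcal S})\to\min_{0<\eta<1}\Big[(1-\theta)I_0(\eta\rho)+\tfrac12\mathrm{kl}(\delta\|\eta)\Big].\tag{14}$$

**Proof.** All information and estimation quantities below include the side information $(\mathcal S,\boldsymbol x_{\mathcal S})$ and are averaged over it.

*Step 1: an enlarged model.* We divide the frequencies into classes. Either there is a single class or, in the Fourier case, we fix $J$ and put $\pm\ell$ in class $j$ when $2^j$ is the largest divisor of $2^J$ that divides $\ell$. Class $j$ carries a fraction $w_j$ of the dimensions. It has its own sampling probability $\delta_j$ and observations
$$Y_\omega=\sqrt{\rho_j}\,\boldsymbol\Theta_\omega^{\mathsf T}\boldsymbol x+\boldsymbol g_\omega.$$
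A class is *active* if $0<\delta_j<1$; otherwise $\delta_j=1$.

The set function $\mathcal I(\Omega)=I(\boldsymbol x;Y_\Omega)$ is increasing and submodular. Thus $\mathcal I(B|\Omega)=\mathcal I(B\cup\Omega)-\mathcal I(\Omega)$ is nonincreasing in $\Omega$. The functions $f_n=\mathsf E\mathcal I(\Omega)/n$ are uniformly Lipschitz on bounded parameter sets. They are concave in each $\rho_j$ and along nonnegative directions in $\boldsymbol\delta$.

For a given $\Omega$, let $V_\omega$ and $V_\omega^+$ be the MMSE per dimension of $\boldsymbol\Theta_\omega^{\mathsf T}\boldsymbol x$ from $Y_{\Omega\setminus\omega}$ and $Y_{\Omega\cup\omega}$, respectively. Gaussian maximality of entropy gives
$$\iota_\omega:=\frac{\mathcal I(\omega|\Omega\setminus\omega)}{n_\omega}\le\bar\iota_\omega:=\tfrac12\log(1+\rho_jV_\omega).$$
Let $\mathsf E_j$ average over $\Omega$ and over $\omega$ in class $j$, with weights proportional to $n_\omega$. Then
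$$\partial_{\delta_j}f_n=w_j\mathsf E_j\iota_\omega,\qquad\partial_{\rho_j}f_n=\tfrac12w_j\delta_j\mathsf E_jV_\omega^+.\tag{15}$$

Take a subgroup of order $b=n/L$, with $b\ge2^J$ if there are several classes. A *fiber* is the set of frequencies with a given restriction to this subgroup; each fiber lies in one class. Observing a whole fiber is equivalent to observing the restricted frequency on each of the $L$ cosets. Sampling whole fibers therefore produces $L$ systems of length $b$, independent given their common sampling set.

By concavity in the sampling probability of one fiber, sampling its members independently gives at least as much information as sampling all or none. Hence $f_n\ge f_b$, and $f=\lim f_n$ exists.

*Step 2: Gaussian increments.* Suppose $f$ is differentiable in the active $\delta_j$ at the point considered. For distinct frequencies, put
$$K_{\omega\omega'}=\mathsf E\,I(Y_\omega;Y_{\omega'}|Y_{\Omega\setminus\{\omega,\omega'\}}).$$
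We show that, for each active class and any choice of disjoint pairs of active frequencies,
$$\mathsf E_j(\bar\iota_\omega-\iota_\omega)\to0,\qquad\frac1n\sum_{\text{pairs}}K_{\omega\omega'}\to0.\tag{16}$$

Shift all active probabilities by $t$. At these parameters define
$$a_n(t)=\sum_{j\text{ active}}w_j(1-\delta_j-t)\mathsf E_j\iota_\omega,$$
and define $\bar a_n(t)$ likewise with $\bar\iota_\omega$. Each $\mathsf E_j\iota_\omega$ is nonincreasing in $t$, and their sum with weights $w_j$ is $\mathrm df_n/\mathrm dt$. Concavity and differentiability of $f$ therefore give a number $a$ with
$$\lim_{t\to0}\limsup_n|a_n(t)-a|=0,\qquad a_n(0)\to a.\tag{17}$$

Partition the active frequencies into blocks: the given pairs and the remaining singletons. Independently mark members of pairs with probability $\epsilon$ and singletons with probability $\epsilon^2$. Let $\mathcal B$ be the union of the fully marked blocks. For small $|t|$, submodularity gives
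$$\frac1n\mathsf E\mathcal I(\Omega\cup\mathcal B)\le f_n(t)+\epsilon^2\Big[a_n(t)-\frac cn\sum_{\text{pairs}}K_{\omega\omega'}\Big].\tag{18}$$

For a lower bound, replace $\Omega$ by a set $\Omega^\circ$ sampled in whole fibers, as in Step 1. The gain from adding $\mathcal B$ is at least the sum of $\mathcal I(B|\Omega^\circ\cup(\mathcal B\setminus B))$ over its blocks $B$. Fibers contain marks independently, each with probability at most $L\epsilon$. So the conditioning set is stochastically dominated by a set $\Omega'$ sampled in whole fibers with shift $t+L\epsilon$.

Fix $\Omega'$. The estimation error of the at most four coefficients in $B\setminus\Omega'$ is a sum of $L$ terms, one per coset. Given the observations, these terms are independent and centered. Their fourth moments are $O(L^{-2})$, uniformly in $b$. Their conditional covariances are independent, so the total conditional covariance concentrates around its mean. By (S), this mean is diagonal with entries $V_\omega$, which equal the corresponding errors in the system of length $b$.

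The Lyapunov central limit theorem and lower semicontinuity of mutual information now give
$$\mathcal I(B|\Omega')\ge\sum_{\omega\in B\setminus\Omega'}n_\omega\bar\iota_\omega-o_L(1).$$
The error is uniform, since the argument applies to any sequence of $b,B,\Omega'$ with $L\to\infty$. Hence
$$\frac1n\mathsf E\mathcal I(\Omega\cup\mathcal B)\ge f_b(t)+\epsilon^2\big[\bar a_b(t+L\epsilon)-o_L(1)\big].\tag{19}$$
Compare (18) and (19), letting $n\to\infty$, then $\epsilon\downarrow0$, then $L\to\infty$. By (17), the choice $t=-L\epsilon$ gives the first limit in (16). The choice $t=0$, together with $\bar a_b\ge a_b$, gives the second.

Next vary the signal-to-noise ratio $s$ of the single frequency $\omega$. Its MMSE per dimension is at most $V_\omega/(1+sV_\omega)$, and the difference integrates over $[0,\rho_j]$ to $2(\bar\iota_\omega-\iota_\omega)$. The difference is uniformly Lipschitz in $s$, because the derivative of the MMSE is bounded by a fourth moment. Thus
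$$\mathsf E_j\Big|V_\omega^+-\frac{V_\omega}{1+\rho_jV_\omega}\Big|\to0.\tag{20}$$

*Step 3: concentration.* In the Fourier case, use $J+1$ classes and make class $J$ inactive. Group automorphisms preserve the model and act transitively on each active class, apart from the zero frequency in the Hadamard case.

Consider the orbit of a pair of nonzero active frequencies. A maximal family of disjoint pairs in this orbit meets every pair of the orbit. By transitivity, it must cover at least half of one of the classes involved. All its pairs have the same $K_{\omega\omega'}$, so (16) forces the maximum of $K_{\omega\omega'}$ over such pairs to vanish.

The sum $\sum_{\omega'\text{ active}}K_{\omega\omega'}$ equals $-n_\omega\,\mathrm d\mathsf E\iota_\omega/\mathrm dt$, so its integral over the active probabilities is bounded. By symmetry there are only boundedly many distinct such sums. By Fatou's lemma, at almost every $\boldsymbol\delta$ they all stay bounded along a subsequence. In the Hadamard case this also gives $K_{\omega0}=O(1/n)$.

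Talagrand's inequality [21], [22] for independent bits with probabilities bounded away from $0$ and $1$ states that
$$\mathrm{Var}\,F\le C\sum_i\frac{\|\Delta_iF\|_2^2}{1+\log(\|\Delta_iF\|_2/\|\Delta_iF\|_1)},$$
where $\Delta_i$ is the discrete derivative. For the bounded function $F=n_\omega\iota_\omega$, we have $\|\Delta_{\omega'}F\|_1=K_{\omega\omega'}$ and $\|\Delta_{\omega'}F\|_2^2\le CK_{\omega\omega'}$. Each term is therefore $O(K_{\omega\omega'}/\log(1/K_{\omega\omega'}))$, and the variance vanishes along the subsequence. By (15), (16) and (20), for almost every $\boldsymbol\delta$,
$$\partial_{\delta_j}f=-\frac{w_j}2\log\big(1-\rho_j\lim\mathsf E_jV_\omega^+\big),\tag{21}$$
with the limit taken along that subsequence.

*Step 4: integration.* Fix an active class and display only its two parameters. For $\delta<\delta'\le1$, let
$$\mu(\delta')=\min_{0<\eta<1}\Big[f(\delta',\eta\rho)+\frac{w_j\delta'}2\mathrm{kl}(\delta/\delta'\|\eta)\Big].$$
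This function is locally Lipschitz. Moreover $\mu(\delta+)=f(\delta,\rho)$. For the upper bound take $\eta=\delta/\delta'$. For the lower bound use $f(\delta',\eta\rho)\ge f(\delta,\rho)+\frac12w_j\delta\log\eta$, which follows from (15) and $\rho_jV_\omega^+\le1$.

Let $\eta$ be a minimizer at $\delta'<1$. The concave function $f(\delta',\cdot)$ is touched from below by a smooth function at $\eta\rho$, so it is differentiable there. By (15), $\mathsf E_jV_\omega^+$ converges to a number $V^+$, and stationarity gives
$$1-\eta\rho V^+=\frac{1-\delta/\delta'}{1-\eta}.$$
Put $\beta=-\frac12w_j\log(1-\eta\rho V^+)$. Since $\mathsf E_jV_\omega^+$ is nonincreasing in every sampling probability, (21) shows that $\partial_{\delta_j}f\le\beta$ at almost every point with larger active probabilities. The reverse inequality holds at almost every point with smaller ones. By Fubini's theorem and continuity,
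$$f(\delta'+t,\eta\rho)\le f(\delta',\eta\rho)+\beta t$$
for small $t$ of either sign.

The second term in the definition of $\mu$ has derivative $-\beta$ in $\delta'$. Thus $\mu(\delta'+t)\le\mu(\delta')+o(|t|)$, so $\mu'=0$ wherever it exists. Therefore $f(\delta,\rho)=\mu(1)$.

Start with parameters $(\delta,\rho)$ in all classes. In the Fourier case, change class $J$ to $(1,\delta\rho)$, at a cost $O(2^{-J})$. Applying the last identity to each active class gives
$$f=\min_{(\eta_j)}\lim_n\frac1n\Big[I(\boldsymbol x;\boldsymbol\Gamma^{1/2}\boldsymbol x+\boldsymbol g)+\tfrac12\mathrm{tr}\,\mathrm{kl}(\delta\|\boldsymbol\Gamma/\rho)\Big]+O(2^{-J}).\tag{22}$$
Here $\boldsymbol\Gamma$ equals $\eta_j\rho$ on class $j$. In the Fourier case $\eta_J=\delta$, and in the Hadamard case there is no error term. Choosing equal $\eta_j$ on the active classes gives the upper bound in (14) as $J\to\infty$.

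*Step 5: lower bound.* We use the triangular factorization argument of [23]. Write $\boldsymbol\Gamma^{-1}-\rho^{-1}\mathbf I=\mathbf L\mathbf L^{\mathsf T}$, with $\mathbf L$ lower triangular and $L_{ii}>0$. Let $\boldsymbol x'$ be $\boldsymbol x$ plus independent white Gaussian noise of variance $1/\rho$. Up to $n$ times a constant depending only on $\delta$ and $\rho$, the bracket in (22) equals
$$\mathrm h(\boldsymbol x'+\mathbf L\boldsymbol g)-(1-\delta)\sum_i\log L_{ii}.$$
The chain rule, with conditioning on the earlier entries of $\boldsymbol x'$ and $\boldsymbol g$, gives $\mathrm h(\boldsymbol x'+\mathbf L\boldsymbol g)\ge\sum_i\mathrm h(x_i'+L_{ii}g_i)$. So the bracket in (22) is at least the sum of the brackets in (14) evaluated at $\eta=1/(1+\rho L_{ii}^2)$, $i=1,\dots,n$. ∎

## V. Least-Square Reconstruction Schemes

### A. The Optimal Scheme

**Proof of Proposition 1.** Write $f(\delta,\rho)=\min\Phi$, which is concave in $\rho$. By (6), each minimizer $\eta$ gives the supergradient $(\delta-\eta)/(2\rho(1-\eta))$, and distinct minimizers give distinct values. Non-uniqueness is therefore confined to countably many $\rho$. At a unique minimizer, the envelope theorem gives
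$$\partial_\rho f=\frac{\eta q}2,\qquad\partial_\delta f=\frac12\log\frac{\delta(1-\eta)}{\eta(1-\delta)}.\tag{23}$$

Assumption (a) implies $\Lambda(h)\le h^2/(2(\gamma+a))+C$. Thus $u_\star$ is coercive and lower semicontinuous, and minimizers exist. Also
$$\mathcal W_\gamma(u_\star)=\mathsf Ee^{\Lambda(\sqrt\gamma z)}=1.$$
Put $\mathbf B=\mathbf A/\sqrt{\lambda_0}$, let $\mathcal E$ be the objective in (2), and let $\bar{\boldsymbol x}$ be the posterior mean.

*Step 1: the posterior.* Use the model of Proposition 4 with one class and $\theta=0$, and let $\mathsf E$ include the average over $\omega$. By (15) and (23), $\mathsf E\iota_\omega\to\partial_\delta f$ and $\delta\rho\,\mathsf EV_\omega^+\to\gamma q$. By (16), (20) and (6),
$$\mathsf Ee^{-2\iota_\omega}\to1-\gamma q/\delta=e^{-2\partial_\delta f}.$$
Strict convexity of the exponential forces $\iota_\omega\to\partial_\delta f$ in probability. Hence $\rho\,\mathsf EV_\omega\to(\delta-\eta)/(\eta(1-\delta))$. The total MMSE per entry is $\delta\,\mathsf EV_\omega^++(1-\delta)\mathsf EV_\omega$, so (6) yields
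$$\frac1n\mathsf E\|\boldsymbol x-\bar{\boldsymbol x}\|^2\to q,\qquad\frac1n\mathsf E\|\mathbf B(\boldsymbol x-\bar{\boldsymbol x})\|^2\to\gamma q.\tag{24}$$

Independence of the source entries and the chain rule give
$$\theta\sum_iI(x_i;\boldsymbol y|\mathbf A)\le I(\boldsymbol x;\boldsymbol y|\mathbf A)-I(\boldsymbol x;\boldsymbol y|\mathbf A,\mathcal S,\boldsymbol x_{\mathcal S}).$$
Applying (14) and letting $\theta\downarrow0$, we obtain
$$\limsup_n\frac1n\sum_iI(x_i;\boldsymbol y|\mathbf A)\le I_0(\gamma).\tag{25}$$

*Step 2: energy of the posterior mean.* For $v=\Lambda'(h)$, let $\mathrm p^v$ have density $e^{hx-\gamma x^2/2-\Lambda(h)}$ with respect to $\mathrm p_x$. Let $\pi_i$ be the posterior law of $x_i$. It is equivalent to $\mathrm p_x$, so its mean lies in the open interval $\Lambda'(\mathbb R)$. Substitution in (5) gives
$$u_\star(\bar x_i)=\mathrm{KL}(\pi_i\|\mathrm p_x)+\frac\gamma2\mathrm{Var}(\pi_i)-\mathrm{KL}(\pi_i\|\mathrm p^{\bar x_i}).$$
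By orthogonality, $\mathsf E\|\boldsymbol y-\mathbf A\bar{\boldsymbol x}\|^2/\lambda_0=\delta n-\mathsf E\|\mathbf B(\boldsymbol x-\bar{\boldsymbol x})\|^2$. With (24) and (25), this yields
$$\frac1n\mathsf E\,\mathcal E(\hat{\boldsymbol x})\le\frac1n\mathsf E\,\mathcal E(\bar{\boldsymbol x})\le I_0(\gamma)+\frac\delta2-\frac1n\sum_i\mathsf E\,\mathrm{KL}(\pi_i\|\mathrm p^{\bar x_i})+o(1).\tag{26}$$

*Step 3: the matching bound.* Let $\psi$ be continuous with at most quadratic growth, and take $\alpha$ near $1$ and $\epsilon$ near $0$. Apply (4) to the matrix $\sqrt\alpha\,\mathbf B$, the observation $\sqrt\alpha\,\mathbf B\boldsymbol x+\boldsymbol z/\sqrt{\alpha\lambda_0}$ and the penalty $u_\star-\epsilon\psi$. Bound the infimum by the value at $\hat{\boldsymbol x}$. Propositions 3 and 4 give
$$\begin{aligned}
&\frac1n\mathsf E\Big[\mathcal E(\hat{\boldsymbol x})+\frac{\alpha-1}2\|\mathbf B(\boldsymbol x-\hat{\boldsymbol x})\|^2-\epsilon\sum_i\psi(\hat x_i)\Big]\\
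&\quad\ge f(\delta,\alpha^2\rho)+\frac\delta2\Big(2-\frac1\alpha-\log\alpha\Big)-\frac12\mathrm{kl}(\delta\|\eta/\alpha)-\log\mathcal W_\gamma(u_\star-\epsilon\psi)-o(1).
\end{aligned}\tag{27}$$
At $(\alpha,\epsilon)=(1,0)$ the right side tends to $I_0(\gamma)+\delta/2$. So (27) is asymptotically tight there, and the relative entropy term in (26) vanishes.

By (6) and (23), the derivative of the limiting right side in $\alpha$ at this point is $\gamma q/2$. For the derivative in $\epsilon$, write
$$\mathcal W_\gamma(u_\star-\epsilon\psi)=\mathsf E\exp\sup_v\big[\sqrt\gamma zv-\Lambda^*(v)+\epsilon\psi(v)\big].$$
The integrand is convex in $\epsilon$ and integrable near zero, and at $\epsilon=0$ the maximizer is unique. The derivative is therefore $\mathsf E\psi(\hat x)$, where $\hat x=\Lambda'(\gamma x+\sqrt\gamma z)$.

Using perturbations of both signs in (27), we conclude that
$$\frac1n\mathsf E\|\mathbf B(\boldsymbol x-\hat{\boldsymbol x})\|^2\to\gamma q,\qquad\frac1n\sum_i\mathsf E\psi(\hat x_i)\to\mathsf E\psi(\hat x).\tag{28}$$
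Let $\boldsymbol\Delta=\hat{\boldsymbol x}-\bar{\boldsymbol x}$. By (24), (28) and orthogonality,
$$\mathsf E\|\mathbf P_\Omega\boldsymbol\Delta\|^2=o(n),\qquad\mathsf E\|\hat{\boldsymbol x}\|^2-\mathsf E\|\bar{\boldsymbol x}\|^2=o(n).\tag{29}$$

*Step 4: unobserved frequencies.* Choose $\omega$ with probability $n_\omega/n$, and keep the data at all other frequencies fixed. Let $\boldsymbol\tau_0$ and $\boldsymbol\mu$ be the coefficients of $\hat{\boldsymbol x}$ and $\bar{\boldsymbol x}$ at $\omega$ when $\omega$ is unobserved. Let $\boldsymbol\tau$ be the coefficient of $\hat{\boldsymbol x}$ when $\omega$ is observed with value $\boldsymbol s=Y_\omega/\sqrt\rho$. Adding the two optimality inequalities gives
$$\|\boldsymbol\tau-\boldsymbol s\|\le\|\boldsymbol\tau_0-\boldsymbol s\|.\tag{30}$$

The estimate $\boldsymbol\ell=\boldsymbol s+(\boldsymbol\mu-\boldsymbol s)/(1+\rho V_\omega)$ has error $V_\omega/(1+\rho V_\omega)$ per dimension. By (20), it is asymptotically the posterior mean of the observed coefficient. By (29), $\boldsymbol\tau-\boldsymbol\ell\to\boldsymbol0$ in probability.

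Put $\kappa=1/(1+\rho\,\mathsf Ex^2)$, and consider the event
$$\|\boldsymbol\tau_0-\boldsymbol\mu\|>\epsilon,\qquad\|\boldsymbol\tau_0-\boldsymbol\Theta_\omega^{\mathsf T}\boldsymbol x\|\le R.$$
Given this event, the independent noise at $\omega$ produces $\|\boldsymbol s-\boldsymbol\tau_0\|\le\kappa\epsilon/4$ with probability bounded below. In that case $\|\boldsymbol\ell-\boldsymbol s\|\ge3\kappa\epsilon/4$, so (30) gives $\|\boldsymbol\tau-\boldsymbol\ell\|\ge\kappa\epsilon/2$. The event must therefore have vanishing probability. Since $\mathsf E\|\hat{\boldsymbol x}-\boldsymbol x\|^2=O(n)$, we may let $R\to\infty$. Thus $\boldsymbol\Theta_\omega^{\mathsf T}\boldsymbol\Delta\to\boldsymbol0$ in probability, whether or not $\omega$ is observed.

This coefficient is bounded in $L^2$, and $\boldsymbol\Theta_\omega^{\mathsf T}\bar{\boldsymbol x}$ is bounded in $L^4$. Their inner product is uniformly integrable, so $\mathsf E\boldsymbol\Delta^{\mathsf T}\bar{\boldsymbol x}=o(n)$. The second part of (29) now gives $\mathsf E\|\boldsymbol\Delta\|^2=o(n)$. Together with (24), this proves the first two limits.

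*Step 5: general distortion.* Choose $i$ uniformly. By (28) and Step 4, $\bar x_i$ converges in law to $\hat x$. By Step 3 and Pinsker's inequality, $\pi_i$ approaches $\mathrm p^{\bar x_i}$ in expected total variation. The map $v\mapsto\mathrm p^v$ is weakly continuous on $\Lambda'(\mathbb R)$, and $\mathrm p^{\hat x}$ is the conditional law of $x$ given $\hat x$. Hence $(x_i,\hat x_i)$ converges in law to $(x,\hat x)$. The second moments converge by (28), which proves (7). ∎

### B. The Zero-Norm Scheme

A penalty that is not matched to the source can exploit arithmetic structure, in the manner of the ground states in [4]. A *Haar projector* below is $\sqrt{\mathsf r}$ times the first $\lfloor\delta n\rfloor$ rows of a Haar orthogonal matrix.

**Proposition 5 (Failure of Universality).** *Let $\Pr\{x=1\}=\Pr\{x=-1\}=s/2$ and $\Pr\{x=0\}=1-s$, where $2/3<s<\delta<1$. Let $u(v)=\mathbf 1\{v\ne0\}$. There are $c,C,C_0>0$, depending only on $s$ and $\delta$, such that for all fixed $\lambda\ge C_0\lambda_0>0$, with probability tending to one:*

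*(i) for a Haar projector, every solution of (2) satisfies $\|\hat{\boldsymbol x}-\boldsymbol x\|^2\le C\lambda n$;*

*(ii) for the Fourier and Hadamard matrices of Section II, every solution satisfies $\|\hat{\boldsymbol x}-\boldsymbol x\|^2\ge cn$.*

**Proof.** With probability tending to one, $\|\boldsymbol z\|^2\le\lambda_0n$ and $\|\boldsymbol x\|_0=sn+o(n)$. Choose $C_0\ge1$ with $s'=s+1/C_0<\delta$ and $c=3s/2-1-2/C_0>0$.

(i) Comparison with $\boldsymbol v=\boldsymbol x$ gives $\|\hat{\boldsymbol x}\|_0\le s'n$ and $\|\mathbf A(\hat{\boldsymbol x}-\boldsymbol x)\|^2\le6\lambda n$. Given $\boldsymbol x$, the error therefore lies in one of at most $2^n$ subspaces of dimension at most $s'n+1$, each spanned by $\boldsymbol x$ and coordinate vectors. Their unit spheres have an $\epsilon$-net of total size at most $2^n(3/\epsilon)^{s'n+1}$.

For a fixed unit vector $\boldsymbol e$, the variable $\|\mathbf A\boldsymbol e\|^2/\mathsf r$ has the beta law with parameters $k/2$ and $(n-k)/2$. It is at most $4\epsilon^2$ with probability at most $C_1^n\epsilon^k$. Since $s'<\delta$, a union bound with a small fixed $\epsilon$ gives $\|\mathbf A\boldsymbol e\|\ge\epsilon\sqrt{\mathsf r}\,\|\boldsymbol e\|$ on all these subspaces. This proves (i).

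(ii) With probability tending to one, there is a vector $\boldsymbol w\in\{\pm1\}^n$, depending only on $\Omega$, with $\|\mathbf A\boldsymbol w\|^2=o(n)$. In the Hadamard case, take an unobserved character.

In the Fourier case, start from the square wave equal to $1$ on the first half of $\mathbb Z_n$ and $-1$ on the second. Its energy outside the odd harmonics $|t|\le N$ is $O(n/N)$. Composing it with multiplication by an odd $\ell$ moves these harmonics to $t\ell$. Each resulting set of frequencies meets those of $O(N^2)$ values of $\ell$, so at least a constant times $n/N^2$ of the sets are disjoint. For fixed $N$, one of them misses $\Omega$ with probability tending to one. Letting $N$ grow slowly gives $\boldsymbol w$.

Since $\boldsymbol w$ is independent of $\boldsymbol x$, we have $\|\boldsymbol x+\boldsymbol w\|_0=(1-s/2)n+o(n)$. Comparison with $\boldsymbol v=\boldsymbol x+\boldsymbol w$ gives $\|\hat{\boldsymbol x}\|_0\le(1-s/2+1/C_0)n$. Thus $\hat{\boldsymbol x}$ vanishes on at least $cn$ entries where $|x_i|=1$. ∎

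With $\lambda=C_0\lambda_0$ and $\lambda_0\downarrow0$, the asymptotic error vanishes for Haar projectors and stays bounded away from zero for the fast transforms. The source and the penalty are symmetric, so random column signs do not change the conclusion. The universality theorem of [2] therefore cannot extend to all non-convex penalties.
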